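\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\syn}{syn}
\newcommand{\kmv}{\textsf{KMV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Key Compression Below the Entropy Limit for Mergeable Sketches of Bounded Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-Minimum Values (\kmv) sketch of $k$ distinct items stores all of their hash keys.
If a new item is mistaken for a stored one with small probability $\eps=2^{-L}$, those keys have about $L+1.443$ bits of entropy each.
We show that mergeability does not require the additive term.
For large $L$ and $k\ge L^2$, we give an efficient sketch with $L+O(\log^2L/L)$ bits per key that survives any number of merges of overlapping sets, provided that their union has at most $k$ items.
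False positives and false negatives each have probability at most $\eps$.
Over a large universe $L+\Omega(1/L)$ bits are necessary, so even the lower-order term is nearly optimal.

When false negatives are forbidden, we show that $L+1.15$ bits per key suffice for large $L$ and $k/L$, with no bound on running time.
This is less than any sketch with deletions can achieve.
In contrast, a sketch that must match the recognition accuracy of \kmv{} at every cardinality above $k$ has to pay essentially the full \kmv{} entropy at some cardinality, even if it is lossy.
All results assume shared random hash functions and inputs chosen independently of them.
\end{abstract}

\section{Introduction}

Reporting systems summarize their data in small sketches, write the sketches to disk, and combine them later to answer queries.
The sets being combined overlap in unknown ways, and the result of one merge is often the input to another.
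A stored sketch must therefore be small, and its accuracy must not depend on how many merges produced it.

The \kmv{} sketch \cite{baryossef,theta} meets the second requirement by keeping the $k$ least hash keys of its items.
Dickens, Bax and Saydakov \cite{dbs} studied the first.
For $n$ distinct items hashed to $s$ possible keys, they found the entropy of the sketch to be about
\begin{equation}
k[\ln s-\ln n+1] \label{eq:dbs}
\end{equation}
nats, and they gave a fast lossless encoder that comes close to it.

Expression \eqref{eq:dbs} limits encoders that reproduce the keys.
However, the keys are of no interest in themselves.
They are stored so that an item can be recognized when it is seen again.
We ask whether \eqref{eq:dbs} is also the limit for that task, when full mergeability is retained.

The basic case is \emph{exact mode}, in which $n\le k$.
At $n=k$, a new item matches a stored key with probability about $\eps=k/s$.
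Writing $L=\log_2(1/\eps)$, Expression \eqref{eq:dbs} becomes $L+\log_2e\approx L+1.443$ bits per key.
A set that never changes can be recognized equally well with $L$ bits per key.
The question is whether the difference is the price of mergeability.

\textbf{Related Work.}
A structure that recognizes items with a small false positive rate is called a \emph{filter} \cite{bloom}.
Carter et al.\ \cite{carter} proved that about $kL$ bits are necessary and introduced the method of storing hash keys, or fingerprints.
For a fixed set, $kL+o(k)$ bits are attained by solving a linear system \cite{dp,porat}.
Lovett and Porat \cite{lp} showed that insertions cost $\Omega(k)$ more bits at constant $\eps$.
Kuszmaul and Walzer \cite{kw} showed that this cost is $o(k)$ as $\eps\to0$, but remains $\Omega(k)$ if deletions are also allowed.
Kuszmaul, Liang and Zhou \cite{klz} then proved that storing fingerprints is optimal in the presence of deletions.
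For $\eps=o(1)$ and a large universe, every filter with insertions, deletions and no false negatives needs $kL+k\log_2e-o(k)$ bits, whatever its running time.

Bloom filters can be merged, but they use $1.443\,kL$ bits.
Their compressed versions \cite{mitzenmacher} have a size that varies with the cardinality.
Quotient filters \cite{quotient} can be merged because they store fingerprints.
Among similarity sketches, $b$-bit minwise hashing \cite{likonig} gives up mergeability, while HyperMinHash \cite{hmh} and SetSketch \cite{setsketch} retain it by storing rounded hash values.
We know of no earlier fixed-size sketch that allows unlimited merges of overlapping sets and improves on the constant $\log_2e$ as $\eps\to0$.

Our first construction uses three known ideas.
It delays a static encoding until the sketch is nearly full, following the insertion-only result of \cite{kw}.
It hides keys on the graph of a polynomial, which recalls the fuzzy vault \cite{vault}.
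It also stores a checksum of the kind used in set reconciliation \cite{mtz,dors}.
The new step is to merge two such encodings, although neither determines its own keys.
Our main lower bound lemma extends the two-stage argument of \cite{lp}.
Arguments over several cardinalities also appear in \cite{psw}.

\textbf{Contributions.}
For bounded capacity, small $\eps$ and $k\ge L^2$, we remove the additive term while keeping unlimited merges (Theorem \ref{thm:main}).
The remaining overhead is optimal up to a factor $O(\log^2L)$ (Theorem \ref{thm:lower}).
This sketch may miss a stored item with probability $\eps$.
That allowance is worth only $O(\eps L)$ bits per key if it is used simply to discard keys.

The same sketch gives exact distinct counts up to $k$ with high probability.
For this task it saves an unbounded number of bits per key over \kmv, and the saving is asymptotically optimal (Theorem \ref{thm:count}).

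A second construction has no false negatives and, with high probability, a state that depends only on the set.
It lowers the constant from $1.443$ to $1.15$ (Theorem \ref{thm:closed}).
So the optimality of fingerprints under deletions does not extend to merges.
We do not determine the best constant in this setting.

Finally, when the cardinality can grow far beyond $k$, we show that \eqref{eq:dbs} remains a limit for lossy sketches that match the recognition accuracy of \kmv{} throughout (Theorem \ref{thm:estimation}).
Table \ref{tab:summary} summarizes the results on recognition at bounded capacity.

\begin{table}[hb]
\caption{Bits per key in excess of $L$ for capacity $k$, large $L$, $k\ge L^2$ and a large universe.
Only the last two rows allow false negatives.}
\label{tab:summary}
\centering
\begin{tabular}{@{}lrl@{}}\toprule
Setting & Excess & Source\\ \midrule
Compressed \kmv & $\approx1.443$ & \cite{dbs}\\
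Any filter with deletions & $\ge\log_2e-o(1)$ & \cite{klz}\\
Mergeable & $\le1.15$ & Theorem \ref{thm:closed}\\ \midrule
Mergeable & $O(\log^2L/L)$ & Theorem \ref{thm:main}\\
Any sketch with insertions & $\Omega(1/L)$ & Theorem \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Paper Outline.}
\textbf{Section \ref{sec:notation}} defines the model.
\textbf{Section \ref{sec:main}} gives the main sketch, and \textbf{Section \ref{sec:count}} applies it to exact counting.
\textbf{Section \ref{sec:closed}} gives the sketch without false negatives.
\textbf{Section \ref{sec:lower}} proves the lower bounds for recognition.
\textbf{Section \ref{sec:discussion}} describes what remains open.
The \textbf{Appendix} contains two deferred proofs.

\section{Sketches, Assumptions, and Notation}\label{sec:notation}

We write $\log$ for $\log_2$ and set $L=\log(1/\eps)$.
All sketches share a source of randomness $R$, which supplies fully random hash functions and is not counted in their size.

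A \emph{mergeable sketch} of $M$ bits has at most $2^M$ states.
It has a state for the empty set, a state for each single item, a rule that merges two states into one, and a rule that accepts or rejects an item given a state.
All of these may depend on $R$.
Scratch space used during an operation is not counted.

A \emph{history} is a finite directed acyclic graph in which every node leads to a single output node.
Each source node holds an item or the empty set, and items may repeat.
Every other node merges two earlier nodes.
The \emph{set} of a node consists of the items that feed into it.
An insertion is a merge with a single item.
Histories and queries are fixed independently of $R$, and there is no bound on the size of a history.

A sketch has \emph{capacity $k$ and error $\eps$} if the following holds for every history whose output set $A$ has at most $k$ items.
Each $y\notin A$ is accepted by the output state with probability at most $\eps$ (a \emph{false positive}).
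Each $y\in A$ is rejected with probability at most $\eps$ (a \emph{false negative}).

The following count explains our approach.
A state that accepts exactly $k$ keys can serve only one set of $k$ keys.
Suppose that we make the key space $K$ times larger and accept $Kk$ keys, which leaves the false positive rate unchanged.
There are now about $K^k$ times as many key sets to describe.
For large $K$, however, one state can serve $\binom{Kk}{k}\approx(eK)^k$ of them.
The factor $e^k$ is the saving we want.
To obtain it we must hide the true keys among decoys, and then stop the decoys from accumulating over merges.

\section{A Mergeable Encoding and Its Performance}\label{sec:main}

We state the guarantee first and then describe the algorithm.

\begin{thm}\label{thm:main}
For all sufficiently small $\eps$ and all $k\ge L^2$, there is a mergeable sketch with capacity $k$, error $\eps$ and size
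\[
kL+O\!\left(\frac{k\log^2L}{L}\right)\text{ bits}.
\]
Apart from setup, hashing and addressing, a query or insertion takes time $L^{O(1)}$ and a merge takes time $kL^{O(1)}$.
The sketch also reports $|A|$, correctly except with probability $O(k\eps\log L/L)$.
\end{thm}

\subsection{The Encoding}

\textbf{Setup.}
We hash the items into $G$ buckets, each with room for $b$ items, and treat the buckets separately.
If $k<L^5$, let $G=1$ and $b=k$.
Otherwise let
\[
G=\lfloor k/L^5\rfloor,\qquad b=\lceil k/G+5L^3\rceil+1 .
\]
In both cases $L^2\le b\le3L^5$ and $Gb=k(1+O(L^{-2}))$.

Let $P$ be a prime with $b^2<P\le2b^2$, and let $q$ be the least prime that is at least $(1+1/L)/\eps$.
The prime number theorem with its classical error term gives $\log q=L+O(1/L)$.
For small $\eps$ we have $P<q$.
Define
\[
t=\left\lceil\frac{b\log P}{\log q}\right\rceil,\qquad c=b-2t .
\]
Then $t=\Theta(b\log L/L)$ and $t\ge L$.

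The \emph{key} of an item $x$ is a pair $(p(x),v(x))$.
Its \emph{position} $p(x)$ is uniform in $\{1,\dots,b^2\}$, and its \emph{value} $v(x)$ is uniform in $\mathbb F_q$.
Bucket, position and value are independent.
We regard positions as elements of both $\mathbb F_P$ and $\mathbb F_q$, and write $\pos(S)$ for the set of positions of the keys in $S$.

For a vector $u$ over $\mathbb F_P$ indexed by positions, define
\[
\syn(u)=\Big(\sum\nolimits_p u_p\,p^i\Big)_{i=0}^{8t-1}\in\mathbb F_P^{8t}.
\]
This map is linear, and any $8t$ of its columns form an invertible Vandermonde matrix.
So a vector with at most $4t$ nonzero entries is determined by its syndrome $\syn(u)$.
Reed--Solomon decoding recovers it in time polynomial in $P$ \cite{massey}.

\textbf{States.}
A bucket is normally raw or frozen.
A \emph{raw} bucket lists a set $S$ of at most $b-t$ keys with $|\pos(S)|<c$.
We say that it \emph{records} $S$.
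The empty set and single items have raw states.

A \emph{frozen} bucket records a disjoint union $S=C\cup D$.
The \emph{core} $C$ consists of $c$ keys with distinct positions, and $|D|\le2t$.
The bucket stores
\begin{enumerate}
\item the polynomial $F$ over $\mathbb F_q$ of degree less than $c$ with $F(p)=v$ for all $(p,v)\in C$;
\item the syndrome $\syn(\one_{\pos(C)})$;
\item the list $D$.
\end{enumerate}
The core itself is not stored.

A raw bucket accepts an item if its key is listed.
A frozen bucket accepts an item if its key lies on the graph of $F$ or in $D$.
Thus every recorded key is accepted.
The count reported by a bucket is $|S|$, which is $c+|D|$ when it is frozen.

If a list exceeds its limit or decoding fails, the bucket enters a failure state.
This state accepts everything and persists under merges.

\textbf{Merge Algorithm.}
There are three cases.

\emph{Raw with raw.}
Form the union $S$ of the lists.
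If $|\pos(S)|<c$, keep it raw.
Otherwise choose $c$ keys with distinct positions as the core, put the other keys in $D$, and freeze.

\emph{Raw with frozen.}
Add to $D$ every raw key that is not on the graph of $F$.
Discard the raw keys that are on the graph.

\emph{Frozen with frozen.}
Let the operands record $C\cup D$ and $C'\cup D'$, with polynomials $F$ and $F'$.
Compute $C\setminus C'$ and $C'\setminus C$ by Lemma \ref{lem:merge} below.
Keep $F$ and its syndrome, and replace $D$ by
\begin{equation}
D\cup(C'\setminus C)\cup\big(D'\setminus(C\setminus C')\big). \label{eq:newlist}
\end{equation}
Since $D'$ is disjoint from $C'$, the last term equals $D'\setminus C$.
So the new list is disjoint from $C$, and the result records exactly the union of the two recorded sets.
The decoys of $F'$ are gone.

\begin{lem}\label{lem:merge}
If $|C\cup C'|\le b$, then $C\setminus C'$ and $C'\setminus C$ can be computed from the two stored states in time $L^{O(1)}$.
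\end{lem}

\begin{proof}
Each of the two differences has at most $b-c=2t$ keys.

Suppose that $F=F'$.
Then every key of either core is determined by its position.
Subtracting the stored syndromes gives the syndrome of $\one_{\pos(C)}-\one_{\pos(C')}$.
This vector has at most $4t$ nonzero entries, so we can recover it.
Its entries $+1$ and $-1$ give the positions of the two differences, and $F$ gives their values.

Suppose instead that $F\ne F'$.
Compute the set $E$ of positions at which the polynomials agree.
Their degrees are less than $c$, so $|E|<c$.
Both $E$ and $\pos(C)$ contain $\pos(C\cap C')$, which has at least $c-2t$ elements.
Hence $\one_{\pos(C)}-\one_E$ has at most $4t$ nonzero entries.
We know its syndrome, so we recover $\pos(C)$, and then $C$ by evaluating $F$.
We recover $C'$ in the same way.
\end{proof}

\subsection{Size and Time}
We pack each bucket into one integer by mixed-radix encoding.
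A raw bucket needs at most
\[
(b-t)\log(Pq)+O(\log b)\le b\log q+O(\log b)
\]
bits, by the choice of $t$.
A frozen bucket needs at most
\begin{multline*}
c\log q+8t\log P+2t\log(Pq)+O(\log b)\\
=b\log q+O(t\log P)
\end{multline*}
bits.
Since $\log P=O(\log L)$, the total is
\[
Gb\big(L+O(\log^2L/L)\big)=kL+O(k\log^2L/L).
\]
Every operation on a bucket takes time polynomial in $P$ and $\log q$, and so polynomial in $L$.

\subsection{Accuracy Under Unlimited Merges}
Fix a history with output set $A$, where $|A|\le k$.
Call a bucket \emph{sound} if it receives at most $b$ items of $A$, and their number exceeds the number of their distinct positions by at most $t$.

Consider a fixed bucket, or the bucket of a fixed item.
If $k\ge L^5$, then $k/G<2L^5$, and a Chernoff bound shows that the load exceeds $b$ with probability at most
\[
\exp\big(-25L^6/(6L^5)\big)\le\eps^2 .
\]
If $k<L^5$, the load never exceeds $b$.
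Given a load of at most $b$, the probability that $t$ items each repeat an earlier position is at most $\binom bt b^{-t}\le1/t!\le\eps^2$.
So the bucket is sound except with probability $2\eps^2$.

Soundness does not depend on the values or on the shape of the history.
In a sound bucket, induction over the nodes gives four facts.
\begin{enumerate}
\item[(a)] Every recorded key belongs to an item of the node's set, and no failure occurs.
Indeed, at most $b$ keys are ever involved, so Lemma \ref{lem:merge} applies and $|D|\le b-c=2t$.
A list with fewer than $c$ positions has fewer than $c+t=b-t$ keys.
\item[(b)] A raw node records the keys of all its items in the bucket.
So does a merge of two raw nodes.
\item[(c)] A node is frozen exactly when its items occupy at least $c$ positions of the bucket.
\item[(d)] A key recorded at a frozen node is recorded at the output.
\end{enumerate}

\textbf{False positives.}
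If $y\notin A$, its key is independent of the output state.
So $y$ is accepted with probability at most
\[
\frac1q+\frac{b}{b^2q}+2\eps^2\le\eps\,\frac{1+L^{-2}}{1+L^{-1}}+2\eps^2\le\eps .
\]

\textbf{False negatives.}
Let $y\in A$.
Condition on the buckets and positions of all items, and suppose that the bucket of $y$ is sound.
By (c), this fixes which nodes are frozen.
If the output is raw, it records the key of $y$.

Otherwise, let $\nu$ be the first frozen node, in a fixed topological order, whose set contains $y$.
Any operand of $\nu$ that contains $y$ is raw.
If both operands are raw, $\nu$ records the key of $y$.
If one is frozen, its set omits $y$, so its polynomial $F$ is independent of $v(y)$.
Then $\nu$ records the key of $y$ unless $F(p(y))=v(y)$, which has probability $1/q$.
By (d), $y$ is rejected with probability at most $1/q+2\eps^2\le\eps$.
Thus one merge accounts for the whole risk to $y$, however long the history is.

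\textbf{Counts.}
The sketch reports the sum of its bucket counts.
Condition as before, and consider a sound bucket.
If its output is raw, all its keys are recorded.
Otherwise its first frozen node merges two raw nodes, so at least $c$ items have their keys recorded for certain.
Each of the at most $2t$ other items is lost with probability at most $1/q$, as shown above.

Separately, the probability that a bucket has load at most $b$ and contains two items with equal keys is at most $\binom b2/(b^2q)\le1/q$.
So the total count is wrong with probability at most
\[
G\left(2\eps^2+\frac{2t+1}{q}\right)=O\!\left(\frac{k\eps\log L}{L}\right).
\]
This completes the proof of Theorem \ref{thm:main}.

\section{Exact Distinct Counts}\label{sec:count}

Suppose that we only require the count to be exactly right with probability $1-\delta$, for every history with at most $k$ distinct items.
By inclusion--exclusion, such counts also give the size of any set expression in a fixed number of sets whose union is within capacity, with failure probability $O(\delta)$.

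Let $\Lambda=\log(k/\delta)$.
For \kmv{} to avoid collisions, it needs $s\approx k^2/(2\delta)$ keys.
By \eqref{eq:dbs} it then spends about $\Lambda+0.443$ bits per key.
The order $k\log k$ is familiar from sparse set disjointness \cite{dks}.
The next theorem identifies the second term.

\begin{thm}\label{thm:count}
Let $\Lambda$ be sufficiently large, $k\ge\Lambda^2$ and $\delta\le1/\Lambda$.
There is a mergeable sketch that counts up to $k$ distinct items exactly, with failure probability at most $\delta$, in
\[
k\big(\Lambda-\log\Lambda+\log\log\Lambda+O(1)\big)\text{ bits}.
\]
If the universe has at least $k^2/\delta$ items, every such sketch needs $k(\Lambda-\log\Lambda-O(1))$ bits, even if it supports only insertions.
\end{thm}

For the upper bound, apply Theorem \ref{thm:main} with $\eps=\alpha\delta\Lambda/(k\log\Lambda)$, where $\alpha$ is a small constant.
Then
\[
L=\Lambda-\log\Lambda+\log\log\Lambda+O(1),
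\]
which lies between $\Lambda/2$ and $\Lambda$.
The count fails with probability $O(\alpha\delta)\le\delta$.
(The lower bound is proved in the Appendix.)

\section{Closed Sets of Keys -- No False Negatives}\label{sec:closed}

The sketch of Section \ref{sec:main} makes a false negative when it takes a new key for a duplicate and later discards the polynomial that accepted it.
To avoid this, we now choose decoys that never need to be discarded.
Every decoy of a subset will also be accepted for the whole set.

\begin{thm}\label{thm:closed}
There are constants $\eps_0,\kappa_0>0$ such that, whenever $2^{-\kappa_0k}\le\eps\le\eps_0$, there is a mergeable sketch with capacity $k$, error $\eps$, no false negatives, and size at most $kL+1.15\,k$ bits.
For each $A$ with $|A|\le k$, with probability $1-e^{-\Omega(k)}$, all histories with output set $A$ give the same state.
\end{thm}

We make no claim about the running time of this sketch.

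\textbf{Setup.}
Fix a constant $m\in(1,4/3)$ such that
\begin{equation}
m-(m-1)\ln5<1.15\ln2 . \label{eq:m}
\end{equation}
This is possible because at $m=4/3$ the left side is $0.7968\ldots$, while the right side is $0.7971\ldots$.
Let $\theta=(m-1)/m^4$.
We choose small constants $\gamma,\beta,\kappa_0,\eps_0$ in that order.
Both $k$ and $1/\eps$ are large when $\eps_0$ is small, and $o(\cdot)$ refers to this limit.

Let $g$ hash items uniformly to $s=\lceil(m+2\gamma)k/\eps\rceil$ keys.
Using the shared randomness, declare each set of five keys to be a \emph{group}, independently with probability
\[
\pi=\frac{24\,\theta}{k^3s}.
\]
A set of keys is \emph{closed} if it does not contain exactly four members of any group.
The \emph{closure} $\cl(S)$ is the least closed set containing $S$.
It is obtained by repeatedly adding the fifth member of a group whose other four members are present.

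The sketch of $A$ will be $\cl(g(A))$, and it accepts $y$ if $g(y)$ is in that set.
Merging uses the identity
\[
\cl(\cl(S)\cup\cl(S'))=\cl(S\cup S').
\]
Completing a group adds a decoy, but it can also conceal which of the five members was added.
The proof shows that the second effect outweighs the first.
We begin with the size of the closure.

\begin{lem}\label{lem:growth}
For each sufficiently small $\gamma>0$ there are $\beta_0,\kappa>0$ such that the following holds when $k$ and $s/k$ are large.
For every fixed set $S$ of keys with $(1-\beta_0)k\le|S|\le k$,
\[
\Pr\big[\,\big||\cl(S)|-mk\big|>\gamma k\,\big]\le e^{-\kappa k}.
\]
\end{lem}
(The proof is in the Appendix.)

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Let $\mathcal C_1$ be the family of closures of sets of at most $(1-\beta)k$ keys.
Let $\mathcal C_2$ be the family of closures of sets of at most $k$ keys, restricted to closures of size within $\gamma k$ of $mk$.
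A state is an index into $\mathcal C=\mathcal C_1\cup\mathcal C_2$, or a failure state that accepts everything and persists under merges.
We use the failure state when a merge leaves $\mathcal C$, and we use it throughout if $\mathcal C$ is too large for the stated size.
There are clearly no false negatives.

\textbf{Number of states.}
For small $\eps$,
\[
|\mathcal C_1|\le\left(\frac{es}{(1-\beta)k}\right)^{(1-\beta)k}\le\left(\frac8\eps\right)^{(1-\beta)k}\le\eps^{-k}.
\]
Now fix a set $W$ of $w=zk$ keys with $|z-m|\le\gamma$.
If $W\in\mathcal C_2$, then $W$ contains at least $w-k$ groups, one for each added key, and $W$ is closed.
These two events concern different five-element sets, so they are independent.
The expected number of members of $\mathcal C_2$ of size $w$ is therefore at most
\begin{equation}
\left(\frac{es}{w}\right)^{w}
\left(\frac{e\pi\binom w5}{w-k}\right)^{w-k}
(1-\pi)^{\binom w4(s-w)}. \label{eq:first}
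\end{equation}
Here
\[
\pi\tbinom w5\le\frac{\theta z^4k}{5}\cdot\frac ws,\qquad
\pi\tbinom w4(s-w)=\theta z^4k-o(k).
\]
So \eqref{eq:first} is at most $(s/w)^k\exp(k\Psi(z)+o(k))$, where
\[
\Psi(z)=z+(z-1)\ln\frac{e\,\theta z^4}{5(z-1)}-\theta z^4 .
\]
Since $\theta m^4=m-1$, we have $\Psi(m)=m-(m-1)\ln5$.
Also $s/w\le(1+O(\gamma))/\eps$.
Sum over $w$ and apply Markov's inequality.
Except with probability $e^{-\gamma k}$,
\[
|\mathcal C|\le\eps^{-k}\exp\big(k(\Psi(m)+O(\gamma)+o(1))\big).
\]
By \eqref{eq:m}, for small $\gamma$ all states then fit in $kL+1.15k$ bits.

\textbf{All histories stay in $\mathcal C$.}
Fix $A$, condition on the keys of its items, and extend $g(A)$ to a set $T$ of exactly $k$ keys.
At most $(e/\beta)^{\beta k}$ subsets of $T$ have size at least $(1-\beta)k$.
Choose $\beta\le\beta_0$ with $(e/\beta)^\beta\le e^{\kappa/2}$.
By Lemma \ref{lem:growth}, except with probability $e^{-\kappa k/2}$, all these subsets have closures in $\mathcal C_2$.
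Smaller subsets have closures in $\mathcal C_1$.

So, with probability $1-e^{-\Omega(k)}$, no history with output set $A$ fails.
Every such history then ends in the state $\cl(g(A))$, which has at most $(m+\gamma)k$ keys.

\textbf{False positives.}
For $y\notin A$, the key $g(y)$ is independent of this event and of $\cl(g(A))$.
The event fails with probability at most $\eps^2$ when $\kappa_0$ is small.
So $y$ is accepted with probability at most
\[
\eps\,\frac{m+\gamma}{m+2\gamma}+\eps^2\le\eps .\qedhere
\]
\end{proof}

\section{Entropy Limits for Lossy Sketches}\label{sec:lower}

\subsection{Warm-up}
Let $h$ be the binary entropy function.
Suppose that an event has probability at least $1-\eta\ge1/2$ under one distribution and at most $a$ under another.
By the data processing inequality, the relative entropy of the first distribution with respect to the second is at least
\begin{equation}
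(1-\eta)\log\frac1a-h(\eta). \label{eq:test}
\end{equation}
For example, a state accepts a stored item with probability $1-\eps$ and an independent item with probability about $\eps$.
So it carries about $L$ bits of information about each stored item.

A sketch built by insertions carries more.
A late item is accepted by the final state, but it was almost certainly rejected by the earlier states.
The next lemma measures this effect.

\subsection{Several Cardinalities at Once}
Insert items $x_1,x_2,\dots$ drawn independently from a distribution $\mu$.
Fix checkpoints $0=n_0<n_1<\dots<n_B$.
Let $\sigma_j$ be the state after $n_j$ insertions, and let $U_j$ be a set determined by $R$ and $\sigma_j$.

Let $I_1,\dots,I_B$ be disjoint subsets of the universe; those of measure zero are ignored.
We require accuracy on $I_r$ only up to checkpoint $r$.
That is, for all $j\le r$ and $\ell\le n_j$, we assume
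\begin{equation}
\Pr[x_\ell\notin U_j\mid x_\ell\in I_r]\le\eta_j,\quad
\mean\mu(U_j\mid I_r)\le\eps_j. \label{eq:assume}
\end{equation}

\begin{lem}\label{lem:chain}
Suppose that $\eta=\sum_j(\eta_j+\eps_j)\le1/2$.
For each $r$ there are numbers $0=a_{r,0}\le a_{r,1}\le\dots\le a_{r,r}$ with $a_{r,j}\le\eps_j$, such that for every $j$,
\begin{multline*}
H(\sigma_j\mid R)\ge\sum_{r\ge j}\mu(I_r)\sum_{i=1}^j(n_i-n_{i-1})\\
\times\left[(1-\eta)\log\frac1{a_{r,j}-a_{r,i-1}}-h(\eta)\right].
\end{multline*}
\end{lem}

\begin{proof}
Put $U_0=\emptyset$, and define
\[
V_{r,j}=U_j\cap\dots\cap U_r,\qquad a_{r,j}=\mean\mu(V_{r,j}\mid I_r).
\]
Fix $j$.
For $\ell\le n_j$, let $Z_\ell$ consist of $R$, $\sigma_j$, the items before $x_\ell$, and the items between checkpoints $j$ and $B$.
The items are independent, so the chain rule gives
\[
H(\sigma_j\mid R)\ge\sum_{\ell\le n_j}I(x_\ell;Z_\ell).
\]

Suppose that $n_{i-1}<\ell\le n_i$ and $r\ge j$.
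The set $T=V_{r,j}\setminus U_{i-1}$ is determined by $Z_\ell$.
Since $V_{r,i-1}\subseteq V_{r,j}\cap U_{i-1}$,
\[
\mean\mu(T\mid I_r)\le a_{r,j}-a_{r,i-1}.
\]
Since $x_\ell$ is independent of $U_{i-1}$, Assumption \eqref{eq:assume} and a union bound give
\[
\Pr[x_\ell\in T\mid x_\ell\in I_r]\ge1-\eta .
\]

Now $I(x_\ell;Z_\ell)$ is the average over $x$ of the relative entropy of $Z_\ell$ given $x_\ell=x$ with respect to $Z_\ell$.
The part of this average from $I_r$ is $\mu(I_r)$ times the relative entropy between two distributions of pairs.
The first is that of $(x_\ell,Z_\ell)$ given $x_\ell\in I_r$.
The second pairs $Z_\ell$ with an independent draw from $\mu(\cdot\mid I_r)$.
Apply \eqref{eq:test} to the event that the item lies in $T$, and sum over $r$ and $\ell$.
\end{proof}

\subsection{Bounded Capacity}

\begin{thm}\label{thm:lower}
Let $\eps$ be sufficiently small and $k\ge L^2$.
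If the universe has at least $k/\eps^2$ items, every sketch with capacity $k$ and error $\eps$ has size $M\ge kL+\Omega(k/L)$, even if it supports only insertions.
\end{thm}

\begin{proof}
Let $\mu$ be uniform on $\lceil k/\eps^2\rceil$ items, and let $U_j$ be the set accepted by $\sigma_j$.
Take $B=2$, let $I_1$ be empty and $I_2$ be everything, and put $n_1=k-d$ and $n_2=k$, where $d=\lfloor k/L\rfloor$.
Then \eqref{eq:assume} holds with $\eta_j=\eps$ and $\eps_j=\eps'=\eps+\eps^2$.

Write $L'=\log(1/\eps')$, $a_{2,1}=2^{-u}\eps'$ and $M'=(M+kh(\eta))/(1-\eta)$.
At the two checkpoints, Lemma \ref{lem:chain} gives
\begin{align*}
M'&\ge(k-d)(L'+u),\\
M'&\ge kL'+d\log\frac1{1-2^{-u}}.
\end{align*}
If $u\ge2$, the first bound is at least $kL'+k-2d\ge kL'+d$, because $dL'\le k$.
If $u<2$, the second bound is at least $kL'+d\log(4/3)$.
Since $\eta=O(\eps)$ and $L'=L-O(\eps)$, both cases give
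\[
M\ge kL+d\log(4/3)-O(k\eps L).\qedhere
\]
\end{proof}

\subsection{Estimation Mode}
When $n>k$, a \kmv{} sketch recognizes only the items whose hash value in $[0,1]$ is below a threshold of about $k/n$.
Below that threshold, its false positive rate is at most $n/s$.

To model this, let the $x_\ell$ be independent and uniform in $[0,1]$.
A \emph{$(k,s)$-threshold sketch} has countably many states, reads the $x_\ell$ one at a time, and may be told $n$ for free.
After any $n\ge k$ insertions, its accepted set $U$ must satisfy
\[
\Pr[z\in U]\le n/s,\qquad\Pr[x_\ell\notin U\mid x_\ell=z]\le n/s
\]
for all $\ell\le n$ and almost all $z\le k/n$.

One such sketch divides $[0,1]$ into $s$ equal cells and lists the occupied cells that meet $[0,k/n]$.
This is \kmv{} with its random threshold replaced by $k/n$.
There are at most $sk/n+1$ such cells, each occupied with probability at most $n/s$.
So for $n\le s$ its entropy is at most $k[\ln s-\ln n+1]+1$ nats.
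No lossy method does appreciably better at all cardinalities.

\begin{thm}\label{thm:estimation}
Let $s/k$ be sufficiently large.
For every $(k,s)$-threshold sketch there is an $n$ with $k\le n\le k(s/k)^{1/3}$ at which the entropy of the state, given $R$, is at least
\[
k\left[\ln s-\ln n+1-O\!\left(\frac1{\ln(s/k)}\right)\right]\text{ nats}.
\]
\end{thm}

\begin{proof}
We first show that if $0=w_0\le w_1\le\dots\le w_r$ and $w_j\le j$ for all $j$, then
\begin{equation}
\sum_{j=1}^r\frac1j\sum_{i=0}^{j-1}\ln\frac{j-i}{w_j-w_i}\ge0. \label{eq:profile}
\end{equation}
Put $d_j=j-w_j\ge0$.
Since $\ln(1/x)\ge1-x$, the left side is at least
\[
\sum_{j=1}^r\sum_{i=0}^{j-1}\frac{d_j-d_i}{j(j-i)}.
\]
Let $\mathcal H_i$ be the $i$th harmonic number.
We have $d_0=0$, and for $i\ge1$ the coefficient of $d_i$ is
\[
\frac{\mathcal H_i}{i}-\sum_{j=i+1}^r\frac1{j(j-i)}.
\]
The last sum, extended to infinity, equals $\mathcal H_i/i$.
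So every coefficient is nonnegative, which proves \eqref{eq:profile}.

Now take $B=\lfloor(s/k)^{1/3}\rfloor$ and $n_j=jk$.
Let $I_r=(\frac1{r+1},\frac1r]$ for $r<B$, and let $I_B=[0,\frac1B]$.
Then $\sum_{r\ge j}\mu(I_r)=1/j$.
Assumption \eqref{eq:assume} holds with $\eta_j=\eps_j=jk/s$, so $\eta\le2(k/s)^{1/3}$.

Apply Lemma \ref{lem:chain} in nats, and add its inequalities with weights $1/j$.
For each $r$, use \eqref{eq:profile} with $w_j=a_{r,j}s/k$.
This gives
\begin{align*}
\sum_{j=1}^B\frac{H(\sigma_j\mid R)+kh(\eta)}{jk(1-\eta)}
&\ge\sum_{r=1}^B\mu(I_r)\sum_{j=1}^r\frac1j\ln\frac{(s/k)^j}{j!}\\
&=\sum_{j=1}^B\frac1j\left[\ln\frac s{n_j}+\frac1j\ln\frac{j^j}{j!}\right].
\end{align*}
From $j!\le e\,j^{j+1/2}e^{-j}$ we get
\[
\frac1j\ln\frac{j^j}{j!}\ge1-\frac{1+\frac12\ln j}{j},
\]
and $\sum_j(1+\frac12\ln j)/j^2<3$.
Hence some $j\le B$ satisfies
\[
\frac{H(\sigma_j\mid R)}{k}\ge(1-\eta)\left[\ln\frac s{n_j}+1-\frac3{\mathcal H_B}\right]-h(\eta).
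\]
The terms $1/\mathcal H_B$, $\eta\ln(s/k)$ and $h(\eta)$ are all $O(1/\ln(s/k))$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The additive term in the \kmv{} entropy is forced by deletions \cite{klz}, and by matching \kmv{} over a wide range of cardinalities (Theorem \ref{thm:estimation}).
It is not forced by merges.
With bounded capacity, small two-sided error and $k\ge L^2$, the optimal overhead for a mergeable sketch over a large universe is $L^{-1+o(1)}$ bits per key (Theorems \ref{thm:main} and \ref{thm:lower}).
The reason is that two nearly full sketches whose union is within capacity must describe nearly the same set.

The main question left open is the optimal overhead without false negatives.
We have shown only that it lies between $\Omega(1/L)$ and $1.15$ bits per key, and we do not know whether it tends to zero.

Our results are asymptotic, and we have not implemented the sketches.
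The constants in Theorem \ref{thm:main} are too large to give a saving with 64-bit keys.
Neither construction continues into estimation mode when its capacity is exceeded.
A fast encoder for the closed sets of Section \ref{sec:closed} would be a natural first step toward a practical saving.

\appendix[Deferred Proofs]

\begin{proof}[Proof of Lemma \ref{lem:growth}]
We use the exploration method of bootstrap percolation \cite{jltv}.
Initially the keys of $S$ are active.
At each step, process one active key that has not yet been processed.
Examine every five-element set consisting of that key, three previously processed keys and one inactive key.
Activate each inactive key that lies in a group found this way.
When no unprocessed active key remains, the active set is $\cl(S)$.

No five-element set is examined twice.
A key that stays inactive has been tested $\binom i4$ times after $i$ steps.
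We may therefore assign the keys outside $S$ independent activation times, each at most $i$ with probability $1-(1-\pi)^{\binom i4}$.
Let $N(i)$ be $|S|$ plus the number of activation times that are at most $i$.
Then $|\cl(S)|$ is the least $i$ with $N(i)\le i$.

For $i\le2k$ we have $\pi\binom i4=O(k/s)$.
So, uniformly in this range,
\[
\mean N(i)=|S|+\theta k(i/k)^4+o(k).
\]
Let $\phi(z)=1+\theta z^4-z$.
Then $\phi(m)=0$, and $\phi'(m)=4(m-1)/m-1$ is negative because $m<4/3$.
Since $\phi$ is convex, it is strictly decreasing on $[0,m+\gamma]$ for small $\gamma$.
Put
\[
\beta_0=\tfrac13\min\{\phi(m-\gamma),\,-\phi(m+\gamma)\}>0 .
\]
Then $\mean N(i)\ge i+\beta_0k$ for every $i\le(m-\gamma)k$.
Also $\mean N(i)\le i-\beta_0k$ for $i=\lfloor(m+\gamma)k\rfloor$.

Each $N(i)-|S|$ is binomial with mean $O(k)$.
By Chernoff's bound, it deviates from its mean by $\beta_0k$ or more with probability $e^{-\Omega(k)}$.
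A union bound over $i\le2k$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:count}]
Let $\mu$ be uniform on $\lceil k^2/\delta\rceil$ items, and let $d=\lfloor k/\Lambda\rfloor$.
Insert $k-d$ independent items to obtain a state $\sigma$.

Given $R$ and $\sigma$, call a sequence of $d$ items \emph{flagged} if inserting it leads to a reported count other than $k$.
Let $\rho$ be the fraction of sequences that are flagged.
Since $k$ independent items are distinct except with probability $\delta$, we have $\mean\rho\le2\delta$.

For an item $y$, form a random sequence by putting $y$ in a uniform slot and independent items in the other slots.
Let $U$ be the set of $y$ for which this sequence is flagged with probability at least $1/2$.
If $y$ is one of the inserted items $x_\ell$, the true count is less than $k$.
So the sequence is flagged unless the sketch errs, and Markov's inequality gives $\Pr[x_\ell\notin U]\le2\delta$.

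Next we bound $\mu(U)$.
For $U'\subseteq U$, put $a=d\mu(U')$, and let $X$ count the entries of a uniform sequence that lie in $U'$.
The definition of $U$ gives $\mean[X\one_{\rm flagged}]\ge a/2$.
Also $X\one_{\rm flagged}\le\one_{\rm flagged}+\binom X2$.
Therefore
\[
\rho\ge(a-a^2)/2 .
\]
If $d\mu(U)>1/2$, we can choose $U'$ with $1/4\le a\le1/2$, and then $\rho\ge3/32$.
So when $\rho<1/16$ we have $d\mu(U)\le1/2$.
Taking $U'=U$ then gives $\mu(U)\le4\rho/d$.

Define $U_1=U$ if $\rho<1/16$, and $U_1=\emptyset$ otherwise.
The second case has probability at most $32\delta$.
Thus \eqref{eq:assume} holds for $B=1$, with $I_1$ the whole universe, $\eta_1=34\delta$ and $\eps_1=8\delta/d$.
Here $\eta\le42/\Lambda$.
By Lemma \ref{lem:chain}, the size of the sketch is at least
\[
(k-d)\left[\Big(1-\frac{42}{\Lambda}\Big)\log\frac d{8\delta}-1\right]
=k\big(\Lambda-\log\Lambda-O(1)\big).\qedhere
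\]
\end{proof}

\end{document}
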